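\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}

\title{The Sharp Cost of Concavifying Quasi-Concave Functions without Twice Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hosoya (2022) extended the second-order test for strict quasi-concavity to functions whose gradient is $\lambda g$, with $\lambda$ positive and continuous and $g$ continuously differentiable. He asked whether negative definiteness of $Dg$ implies concavity. We show that in every dimension $n\ge 2$ it does not, even locally and after an increasing transformation, and we determine the size of the failure. Suppose that $g$ never vanishes and passes the test. For any $N$ points of a fixed compact set, some concave function has supergradients at these points that have the direction of $g$ and whose lengths differ by a factor of at most $\exp(o(\sqrt N))$. If $\lambda$ and $Dg$ are H\"older continuous of order $\alpha\in]0,1[$, the factor is at most $\exp(CN^{(1-\alpha)/(2+\alpha)})$. Examples with negative definite $Dg$ show that neither $o(\sqrt N)$ nor the order $N^{(1-\alpha)/(2+\alpha)}$ can be improved. For twice continuously differentiable functions, the factor is known to be bounded.
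\end{abstract}

\section{Introduction}
The second-order test for strict quasi-concavity serves two purposes in consumer theory. Let $f$ be a $C^2$ function whose gradient never vanishes and whose Hessian is negative definite on the tangent spaces of its level sets. First, $f$ is strictly quasi-concave. Second, on any compact convex set, $-e^{-Bf}$ is concave when $B$ is large. Thus the test also produces a concave utility function. For this classical fact, see Fenchel (1953), Aumann (1975), and Section 2.6 of Mas-Colell (1985).

Hosoya (2022) proved that the first conclusion does not need two derivatives. It holds in the class $C^1_*$ of functions with $\nabla f=\lambda g$, where $\lambda$ is positive and continuous and $g$ is $C^1$, if the Hessian is replaced by $Dg$. This class describes a consumer whose marginal rates of substitution are $C^1$, and an example in Debreu (1976) shows that such a consumer may have no $C^2$ utility function with nonzero gradient. Hosoya closed with the conjecture that $f$ is strictly concave when $Dg$ is negative definite on the whole space. Replacing $f$ by $e^{cf}$ preserves $g$ and may destroy concavity, so the most one can ask is that some increasing transformation of $f$ be concave. This paper determines how much of that statement is true.

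We use a measure that comes from revealed preference theory. By Afriat (1967), any finite sample of the consumer's choices can be rationalized by a concave function. Its supergradients at the sample points have the direction of $g$, and their lengths are marginal utilities of income. Let $\Lambda(N)$ be the smallest ratio between the largest and the smallest of these lengths that can be guaranteed for all samples of $N$ points in a given compact set. If a concave utility function exists around this set, then $\Lambda(N)$ is bounded. For functions on $\mathbb{R}^n$, $n\ge2$, that have nonzero gradient and pass the test, the worst-case growth is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Regularity & $\log\Lambda(N)$\\
\hline
$f$ is $C^2$ (classical) & bounded\\
$\lambda$ and $Dg$ are $\alpha$-H\"older, $0<\alpha<1$ & of order $N^{(1-\alpha)/(2+\alpha)}$\\
$f$ is $C^1_*$ & $o(\sqrt N)$, and no better\\
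\hline
\end{tabular}
\end{center}
The exponents do not depend on $n$. The lower bounds (Theorem 1) hold on every ball, for increasing functions with negative definite $Dg$. Hence the conjecture fails even in its local and ordinal form. The upper bounds (Theorem 2) show that no example is worse.

Quasi-concave functions with no concave transformation have been known since de Finetti (1949) and Fenchel (1953). Kannai (1977) studied them systematically, and Hosoya (2026) discusses an example in the setting of total differential equations. Connell and Rasmusen (2017) relate the existence of a concave transformation to the bounded variation of logarithms of directional derivatives. The qualitative obstruction in our example is of this known kind. Concave utility functions on finite sets were constructed by Richter and Wong (2004) and Kannai (2005), and Apartsin and Kannai (2006) studied concavifiability through demand data. Our contribution is the pair of matching rates, for which we know of no precedent.

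Subsection 2.1 fixes the definitions, and Subsection 2.2 states and proves the two theorems. Section 3 discusses their assumptions and some consequences.

\section{Main Results}

\subsection{Preliminaries}
Throughout, $n\ge 2$, the set $U\subset\mathbb{R}^n$ is open and convex, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. Following Hosoya (2022), a $C^1$ function $f:U\to\mathbb{R}$ is called $C^1_*$ if
\begin{equation}\label{VEC}
\nabla f(x)=\lambda(x)g(x)
\end{equation}
for a positive continuous function $\lambda$ and a $C^1$ map $g:U\to\mathbb{R}^n$. It satisfies the {\bf curvature condition} if, at every $x\in U$, we have $g(x)\neq0$ and
\[\langle v,Dg(x)v\rangle<0\quad\mbox{whenever } v\neq 0 \mbox{ and }\langle v,g(x)\rangle=0.\]
Theorem 2 of Hosoya (2022) shows that $f$ is then strictly quasi-concave. We write $\nu=g/\|g\|$ for the unit normal. If $\langle v,g\rangle=0$, then $\langle v,D\nu\,v\rangle=\langle v,Dg\,v\rangle/\|g\|$, so the condition does not depend on the choice of $g$.

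A {\bf modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty[\to[0,\infty[$ that vanishes exactly at $0$. The quotient $\omega(t)/t$ is nonincreasing. In particular, $\omega(at)\le a\omega(t)$ for $a\ge1$, and $t/\omega(t)$ is bounded on bounded sets. A map $F$ is {\bf $\omega$-continuous} on a set if $\|F(x)-F(y)\|\le C\omega(\|x-y\|)$ there for some constant $C$. We call $f$ a $C^{1,\omega}_*$ function if (\ref{VEC}) holds with $\lambda$ and $Dg$ $\omega$-continuous on every compact subset of $U$. Then $\nabla f$ is also $\omega$-continuous on compact sets, and so is $D\nu$ if $g$ never vanishes.

For a positive integer $N$, let $\delta_N>0$ be the unique solution of $N\delta^2\omega(\delta)=1$, and put
\begin{equation}\label{RATE}
R_\omega(N)=\frac{\omega(\delta_N)}{\delta_N}=\sqrt N\,\omega(\delta_N)^{3/2}.
\end{equation}
Then $\delta_N\downarrow0$, and $R_\omega$ is positive and nondecreasing. It is bounded if and only if $\omega(t)/t$ is bounded. For $\omega(t)=t^\alpha$, we have $R_\omega(N)=N^{(1-\alpha)/(2+\alpha)}$.

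Assume that $\nabla f$ never vanishes, and let $x_1,...,x_N\in U$. The {\bf Afriat inequalities} for real numbers $u_i$ and positive {\bf multipliers} $\mu_i$ are
\begin{equation}\label{AF}
u_j\le u_i+\mu_i\langle x_j-x_i,\nu(x_i)\rangle\quad\mbox{for all }i,j.
\end{equation}
They hold if and only if some concave function has the value $u_i$ and the supergradient $\mu_i\nu(x_i)$ at each $x_i$. One such function is $\min_i\{u_i+\mu_i\langle x-x_i,\nu(x_i)\rangle\}$. For a nonempty compact set $K\subset U$, define
\[\Lambda_f(K,N)=\sup_{x_1,...,x_N\in K}\ \inf\left\{\left.\frac{\max_i\mu_i}{\min_i\mu_i}\,\right|\,(u_i,\mu_i)_{i=1}^N\mbox{ satisfies (\ref{AF})}\right\}.\]
This quantity is nondecreasing in $N$ and depends on $f$ only through $\nu$. If $\nu$ is replaced in (\ref{AF}) by a positive continuous multiple of itself, then $\log\Lambda_f(K,N)$ changes by an amount that is bounded independently of $N$.

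The function $f$ is {\bf concavifiable} on an open convex set $V\subset U$ if $u=\varphi\circ f$ is concave on $V$ for some strictly increasing $\varphi$. In this case,
\begin{equation}\label{BDD}
\sup_N\Lambda_f(K,N)<\infty\quad\mbox{for every compact }K\subset V.
\end{equation}
To see this, let $p$ be a supergradient of $u$ at $x\in K$. If $\langle v,\nu(x)\rangle>0$, then $u(x+tv)>u(x)$ for small $t>0$, and so $\langle v,p\rangle>0$. Hence $p$ is a positive multiple of $\nu(x)$. Its length is bounded above on $K$ because $u$ is locally Lipschitz. Since $\nabla f\neq0$, there is $z\in V$ with $u(z)>\max_Ku$, and the inequality $u(z)-u(x)\le\|p\|\|z-x\|$ bounds the length away from zero.

\subsection{Results}
We begin with the lower bound.

\vspace{12pt}
\noindent
{\bf Theorem 1}. Let $n\ge2$ and $U=]0,1[^n$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a $C^{1,\omega}_*$ function $f:U\to\mathbb{R}$, with a pair $(\lambda,g)$ as in the definition, that has the following properties.
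\begin{enumerate}[1)]
\item At every $x\in U$, all coordinates of $g(x)$ are positive, and $\langle v,Dg(x)v\rangle<0$ for all $v\in\mathbb{R}^n\setminus\{0\}$.
\item For every closed ball $K\subset U$ of positive radius, there is $c>0$ such that
\[\log\Lambda_f(K,N)\ge cR_\omega(N)\]
for infinitely many $N$. If $\omega(t)=t^\alpha$ with $0<\alpha<1$, this holds for all large $N$.
\item $f$ is not concavifiable on any nonempty open convex subset of $U$.
\end{enumerate}

\vspace{12pt}
\noindent
{\bf Proof}. The level sets of $f$ will be paraboloids whose tilt is governed by a lacunary series of Weierstrass type. Choose $1=h_0>h_1>\cdots$ so that each $h_k/h_{k+1}$ is an even integer and
\begin{equation}\label{LAC}
\omega(h_{k+1})\le\frac{\omega(h_k)}{2},\qquad \frac{\omega(h_{k+1})}{h_{k+1}}\ge11\,\frac{\omega(h_k)}{h_k}.
\end{equation}
If $\omega(t)=t^\alpha$, take $h_k=Q^{-k}$ for a large even integer $Q$. For small $\varepsilon>0$, define
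\[W(t)=\varepsilon\sum_{k=0}^\infty h_k\omega(h_k)\cos(\pi t/h_k).\]
This function is $C^1$, and $|W|,|W'|\le2\pi\varepsilon\omega(1)$. We require $2\pi\varepsilon\omega(1)\le1/2$. For $d>0$,
\[|W'(t+d)-W'(t)|\le2\pi\varepsilon\sum_{h_k\le d}\omega(h_k)+\pi^2\varepsilon d\sum_{h_k>d}\frac{\omega(h_k)}{h_k}\le(4\pi+2\pi^2)\varepsilon\omega(d)\]
by (\ref{LAC}). Thus $W'$ is $\omega$-continuous.

Write $x=(y,z)$ with $y\in]0,1[^{n-1}$, and put
\[q(y)=\frac12\sum_{i=1}^{n-1}(2-y_i)^2,\qquad H(y,t)=t+q(y)+y_1W(t).\]
Since $\partial H/\partial t\in[1/2,3/2]$, the equation $z=H(y,f(y,z))$ defines a $C^1$ function $f$ on $U$. Its gradient is
\[\nabla f(x)=\frac{p(x)}{1+y_1W'(f(x))},\quad\mbox{where}\quad p(x)=(-\nabla q(y),1)-W(f(x))(1,0,...,0).\]
The coordinates of $p$ lie in $[1/2,5/2]$. Set
\[g(x)=e^{q(y)-z}p(x),\qquad\lambda(x)=\frac{e^{z-q(y)}}{1+y_1W'(f(x))}.\]
Then (\ref{VEC}) holds and $g$ is $C^1$. Because $f$ is Lipschitz and $W'$ is $\omega$-continuous, both $\lambda$ and $Dg$ are $\omega$-continuous.

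The matrix $Dg$ differs from the Hessian of $-e^{q(y)-z}$ by $O(\varepsilon)$, uniformly on $U$. The quadratic form of that Hessian at $(v,v_n)\in\mathbb{R}^{n-1}\times\mathbb{R}$ is
\[-e^{q(y)-z}\left(\|v\|^2+(\langle v,\nabla q(y)\rangle-v_n)^2\right),\]
which is negative definite uniformly on $[0,1]^n$. We fix $\varepsilon$ so small that $Dg$ is negative definite. This gives 1).

To prove 2), fix $K$. Freeze $y_2,...,y_{n-1}$ at their values at the center of $K$, and let $x(s,t)$ denote the point $(y,H(y,t))$ with $y_1=s$. There are a compact interval $I\subset]0,1[$ of length $\ell>0$ and a compact interval $J$ of length $|J|>0$ such that $x(s,t)\in K$ on $I\times J$. For large $k$, put
\[h=h_k,\qquad\gamma=\varepsilon\ell\omega(h),\qquad P=\left\lceil\frac{100}{\varepsilon h\omega(h)}\right\rceil.\]
Our sample consists of the points $x(s,mh)$, where $m$ is an integer with $mh\in J$ and $s$ runs through the $P+1$ points that divide $I$ into $P$ equal parts. Its size is at most $A/(h^2\omega(h))$, with $A\ge1$ independent of $k$.

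We need the behavior of $W$ on this grid. Let
\[a_m=\frac{W((m+1)h)-W(mh)}{h}\in[-1/2,1/2].\]
The $k$-th term of the series contributes $4(-1)^m\varepsilon\omega(h)$ to $a_{m+1}-a_m$. The later terms are constant on $h\mathbb{Z}$. By (\ref{LAC}), the earlier terms contribute at most $\varepsilon\pi^2h\sum_{l<k}\omega(h_l)/h_l\le\varepsilon\omega(h)$ in absolute value. Therefore
\begin{equation}\label{ALT}
(-1)^m(a_{m+1}-a_m)\ge3\varepsilon\omega(h).
\end{equation}

Take any solution $u_m(s),\mu_m(s)$ of the Afriat inequalities for the sample, written with $p$ in place of $\nu$. Define
\[\Delta_m(s)=u_{m+1}(s)-u_m(s),\qquad G_m(s)=h(1+sa_m),\qquad\sigma_m(s)=\frac{\Delta_m(s)}{G_m(s)}.\]
The points $x(s,mh)$ and $x(s,(m+1)h)$ differ only in the last coordinate, and the difference is $G_m(s)$. The last coordinate of $p$ is $1$, so
\begin{equation}\label{COL}
\mu_{m+1}(s)\le\sigma_m(s)\le\mu_m(s).
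\end{equation}
In particular, $\sigma_m(s)$ and $\bar\mu_m=\max_s\mu_m(s)$ are positive and nonincreasing in $m$. If $x$ and $x'$ are neighboring sample points on one level, in either order, then $\langle x'-x,p(x)\rangle=\ell^2/(2P^2)$, because $\partial^2H/\partial y_1^2=1$. Summing the Afriat inequalities along the level gives
\[|u_m(s)-u_m(s')|\le\frac{\bar\mu_m\ell^2}{2P}\le\frac{\bar\mu_m\gamma h}{200}\]
for all grid points $s,s'$. Hence
\begin{equation}\label{ROW}
|\Delta_m(s)-\Delta_m(s')|\le\frac{\bar\mu_m\gamma h}{100}.
\end{equation}

We claim that, if $k$ is large and $mh,(m+3)h\in J$, then
\begin{equation}\label{DROP}
\bar\mu_{m+3}\le e^{-\gamma/2}\bar\mu_m.
\end{equation}
Since $\gamma\to0$ as $k\to\infty$, we may assume that $\bar\mu_{m+3}\ge\bar\mu_m/2$. Choose $s^*$ with $\mu_{m+3}(s^*)=\bar\mu_{m+3}$, and let $s$ be an endpoint of $I$ with $|s-s^*|\ge\ell/2$. For $j\in\{m,m+1,m+2\}$, (\ref{COL}) gives $\Delta_j(s^*)\ge\bar\mu_{m+3}G_j(s^*)\ge\bar\mu_mh/4$. So (\ref{ROW}) yields
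\[\left|\frac{\Delta_j(s)}{\Delta_j(s^*)}-1\right|\le\frac{\gamma}{25}.\]
By (\ref{ALT}), we can choose $j\in\{m,m+1\}$ so that $(s-s^*)(a_j-a_{j+1})\ge3\gamma/2$. For this $j$,
\[\frac{G_j(s)G_{j+1}(s^*)}{G_{j+1}(s)G_j(s^*)}=1+\frac{(s-s^*)(a_j-a_{j+1})}{(1+sa_{j+1})(1+s^*a_j)}\ge1+\frac{2\gamma}{3}.\]
Using (\ref{COL}) at both $s^*$ and $s$, we obtain
\begin{align*}
\frac{\bar\mu_{m+3}}{\bar\mu_m}\le\frac{\sigma_{j+1}(s^*)}{\sigma_j(s^*)}
=&~\frac{\sigma_{j+1}(s)}{\sigma_j(s)}\cdot\frac{\Delta_j(s)\Delta_{j+1}(s^*)}{\Delta_j(s^*)\Delta_{j+1}(s)}\cdot\frac{G_{j+1}(s)G_j(s^*)}{G_j(s)G_{j+1}(s^*)}\\
\le&~\frac{1+\gamma/25}{(1-\gamma/25)(1+2\gamma/3)}.
\end{align*}
Since $2/3-2/25>1/2$, the last expression is at most $e^{-\gamma/2}$ for small $\gamma$. This proves (\ref{DROP}).

For large $k$, we can apply (\ref{DROP}) at least $|J|/(4h)$ times in succession. Put $N_k=\lceil A/(h_k^2\omega(h_k))\rceil$. Passing from $p$ to $\nu$ costs only an additive constant, and $\omega(h_k)/h_k\to\infty$. Thus, for all large $k$,
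\begin{equation}\label{LOW}
\log\Lambda_f(K,N_k)\ge\frac{\varepsilon\ell|J|}{10}\cdot\frac{\omega(h_k)}{h_k}.
\end{equation}
For such $k$, the number $\delta=h_k/\sqrt{2A}$ satisfies $N_k\delta^2\omega(\delta)\le1$. Hence $\delta_{N_k}\ge\delta$, and
\[R_\omega(N_k)\le\frac{\omega(\delta)}{\delta}\le\sqrt{2A}\,\frac{\omega(h_k)}{h_k}.\]
Together with (\ref{LOW}), this gives the first assertion of 2). If $\omega(t)=t^\alpha$, then $N_{k+1}/N_k$ is bounded, and the second assertion follows from the monotonicity of $\Lambda_f(K,N)$ in $N$. Finally, $R_\omega(N)\to\infty$, so 3) follows from 2) and (\ref{BDD}). $\blacksquare$

\vspace{12pt}
The next theorem shows that this example has the largest possible order of growth. It requires $Dg$ to be negative definite only on tangent spaces.

\vspace{12pt}
\noindent
{\bf Theorem 2}. Let $\omega$ be any modulus, and let $f$ be a $C^{1,\omega}_*$ function on an open convex set $U\subset\mathbb{R}^n$ that satisfies the curvature condition. For every nonempty compact set $K\subset U$, there is $C>0$ such that
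\[\log\Lambda_f(K,N)\le CR_\omega(N)\quad\mbox{for all }N.\]

\vspace{12pt}
\noindent
{\bf Proof}. We keep $O(1/\delta_N)$ level sets of $f$ and fill the gaps between them with new surfaces by repeated bisection. Each new surface is moved slightly away from the middle of its gap, so that it is consistent with the sample points in the gap. The sum of these relative displacements controls the multipliers. Lemma 1 supplies coordinates for the construction, and Lemma 2 performs one bisection. All constants below depend only on $f$, $K$ and $\omega$, and the letter $C$ may denote different constants.

\vspace{12pt}
\noindent
{\bf Lemma 1}. There are constants $L\ge1$ and $B,c_0,d_0>0$, and $C^1$ bijections $e_x:\mathbb{R}\to\mathbb{R}$ for $x\in K$, with the following properties. Here $x,y\in K$ are arbitrary, $r=\|x-y\|$, $\psi=e_x\circ e_y^{-1}$, and $\kappa(s)=(1-e^{-Bs})/B$.
\begin{enumerate}[i)]
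\item $e_x(f(x))=0$, $1/L\le e_x'\le L$, and $|e_x'(t_1)-e_x'(t_2)|\le L\omega(|t_1-t_2|)$.
\item $\kappa(\psi(0)+c_0r^2)\le\langle y-x,\nu(x)\rangle$.
\item If $0<d\le d_0$ and $s_1,s_2\in[-d,d]$, then
\[|\psi(s_1)-\psi(s_2)|\le(1+Lr)|s_1-s_2|,\]
\[\left|\frac{\psi(s_1)+\psi(s_2)}{2}-\psi\left(\frac{s_1+s_2}{2}\right)\right|\le Lrd(\omega(d)+r).\]
\end{enumerate}

\vspace{12pt}
\noindent
{\bf Proof of Lemma 1}. Let $K_1\subset U$ be a compact convex set whose interior contains $K$. On $K_1$, we have $0<m_0\le\|\nabla f\|\le m_1$ for some constants $m_0,m_1$. Choose $s_0>0$ so that the closed $s_0$-neighborhood of $K$ lies in $K_1$, and $\langle\nu(z_1),\nu(z_2)\rangle\ge1/2$ whenever $z_1,z_2\in K_1$ and $\|z_1-z_2\|\le2s_0$. Define
\[e_x^{-1}(s)=f(x+s\nu(x))\quad\mbox{for }|s|\le s_0,\]
and extend this to a $C^1$ function that is affine on each of the two remaining half-lines. Its derivative lies in $[m_0/2,m_1]$ and is $\omega$-continuous uniformly in $x$. This gives i).

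For ii), we first show that there is $c>0$ such that
\begin{equation}\label{CURV}
\langle y-z,\nu(z)\rangle\ge c\|y-z\|^2\quad\mbox{if }y,z\in K_1\mbox{ and }f(y)\ge f(z).
\end{equation}
By the curvature condition and compactness, there is $b_0>0$ such that $\langle v,D\nu\,v\rangle\le-b_0$ on $K_1$ for all unit vectors $v$ with $|\langle v,\nu\rangle|\le b_0$. Let $T\ge1$ bound the diameter of $K_1$. Write $y=z+lv$ with $l>0$ and $\|v\|=1$, and put $\chi(t)=\langle v,\nu(z+tv)\rangle$ for $t\in[0,l]$. We must show that $\chi(0)\ge cl$.

If $\chi(0)\ge b_0$, then $\chi(0)\ge b_0l/T$. Suppose that $\chi(0)<b_0$. Since $\chi'\le-b_0$ wherever $|\chi|\le b_0$,
\[\chi(t)\le\max\{\chi(0)-b_0t,-b_0\}\le\max\{\chi(0),0\}-b_0t/T.\]
Consequently,
\[0\le f(y)-f(z)=\int_0^l\|\nabla f(z+tv)\|\chi(t)\,dt\le m_1l\max\{\chi(0),0\}-\frac{m_0b_0l^2}{2T}.\]
So (\ref{CURV}) holds with $c=m_0b_0/(2m_1T)$.

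Now let $x,y\in K$ and $\zeta=\psi(0)=e_x(f(y))$. If $|s|\le s_0$ and $s\le\zeta$, then $z=x+s\nu(x)$ satisfies $f(z)\le f(y)$. By (\ref{CURV}), the Lipschitz continuity of $\nu$, and the inequality $r^2\le2\|y-z\|^2+2s^2$,
\[\langle y-x,\nu(x)\rangle\ge s+c\|y-z\|^2-C|s|\|y-z\|\ge s-C_0s^2+\frac c4r^2\]
for a constant $C_0>0$. Put $\bar s=\min\{s_0,1/(2C_0)\}$. Taking $s=\zeta$ or $s=\bar s$, and using the boundedness of $K$ in the last case, we get
\[\langle y-x,\nu(x)\rangle-\frac c4r^2\ge\begin{cases}
\zeta-C_0\zeta^2&\mbox{if }|\zeta|\le\bar s,\\
\bar s/2&\mbox{if }\zeta>\bar s,\\
-C&\mbox{if }\zeta<-\bar s.
\end{cases}\]
For large $B$, the right-hand side is at least $\kappa(\zeta)$. In the first case, this follows from $\kappa(\zeta)\le\zeta-B\zeta^2/(2+B|\zeta|)$ and $B/(2+B\bar s)\to1/\bar s\ge2C_0$. In the second, it follows from $\kappa\le1/B$. In the third, it follows from $\kappa(\zeta)\le\kappa(-\bar s)\to-\infty$. Fix such a $B$. Since $|\zeta|$ is bounded by a constant $Z$, the concavity of $\kappa$ gives $\kappa(\zeta+c_0r^2)\le\kappa(\zeta)+e^{BZ}c_0r^2$. Thus ii) holds with $c_0=ce^{-BZ}/4$.

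For iii), put $d_0=s_0/2$, and let $r_0\in]0,s_0]$ be a small constant. If $r\ge r_0$, both estimates follow from the uniform Lipschitz bound for $\psi$ after enlarging $L$. Suppose that $r<r_0$. For $t\in[0,1]$ and $|s|\le s_0$, define
\[X(t,s)=(1-t)(y+s\nu(y))+t(x+s\nu(x)),\qquad F(t,s)=-\frac{\langle\partial_tX,\nu(X)\rangle}{\langle\partial_sX,\nu(X)\rangle}.\]
The point $X(t,s)$ lies in $K_1$, within distance $2s_0$ of both $x$ and $y$, so the denominator is at least $1/2$. The vector $\partial_sX$ does not depend on $s$, and $\partial_tX=x-y+s(\nu(x)-\nu(y))$ is affine in $s$ with coefficients of size $O(r)$. Since $D\nu$ is $\omega$-continuous,
\[|F|+|\partial_sF|\le Cr,\qquad|\partial_sF(t,s_1)-\partial_sF(t,s_2)|\le Cr\omega(|s_1-s_2|).\]
If $r_0$ is small and $|s|\le d_0$, the solution of $\partial_tY=F(t,Y)$, $Y(0,s)=s$, stays in $]-s_0,s_0[$ for $t\in[0,1]$ and is $2$-Lipschitz in $s$. By the definition of $F$, the value $f(X(t,Y(t,s)))$ does not depend on $t$. Hence $\psi(s)=Y(1,s)$, and
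\[\psi'(s)=\exp\int_0^1\partial_sF(t,Y(t,s))\,dt.\]
It follows that $|\psi'-1|\le Cr$ and $|\psi'(s_1)-\psi'(s_2)|\le Cr\omega(|s_1-s_2|)$ on $[-d_0,d_0]$. Integration gives iii), after enlarging $L$ once more. $\blacksquare$

\vspace{12pt}
Fix $x_1,...,x_N\in K$, and write $e_i=e_{x_i}$, $\psi_{ij}=e_i\circ e_j^{-1}$, and $r_{ij}=\|x_i-x_j\|$. A vector $E\in\mathbb{R}^N$ can be pictured as a surface that crosses the normal line through $x_i$ at signed distance $E_i$. We call $E$ {\bf $\varepsilon$-admissible at $j$} if
\[E_i\le\psi_{ij}(E_j)+\varepsilon r_{ij}^2\quad\mbox{for all }i.\]
For every $t$, the vector $(e_1(t),...,e_N(t))$ is $0$-admissible at every $j$.

\vspace{12pt}
\noindent
{\bf Lemma 2}. Let $0<d\le d_0$, $\omega(d)\le w\le1/2$, $\varepsilon\ge0$, and $\eta>0$. Let $E^-,E^+\in\mathbb{R}^N$ satisfy $0<E_i^+-E_i^-\le d$ for all $i$, and put
\[S=\{j\,|\,E_j^-<0<E_j^+\},\quad m=\#S,\quad M=\frac{E^-+E^+}{2},\quad\beta=\frac{(Ldw)^2}{\eta}.\]
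Assume that $m\beta\le dw$, and that $E^-$ and $E^+$ are $\varepsilon$-admissible at every $j\in S$. Then some $E\in\mathbb{R}^N$ is $(\varepsilon+\eta+Ld)$-admissible at every $j\in S$ and satisfies $M_i-m\beta\le E_i\le M_i$ for all $i$.

\vspace{12pt}
\noindent
{\bf Proof of Lemma 2}. We minimize over chains, as in the constructions of Rockafellar (1966) and Afriat (1967). Put
\[T_{ij}(s)=\psi_{ij}(s)+(\varepsilon+\eta+Ld)r_{ij}^2.\]
Let $E_i$ be the infimum of
\[T_{j_0j_1}\circ T_{j_1j_2}\circ\cdots\circ T_{j_{l-1}j_l}(M_{j_l})\]
over all $l\ge0$ and all chains with $j_0=i$ and $j_1,...,j_l\in S$. The chain with $l=0$ has the value $M_i$, so $E_i\le M_i$.

The maps $T_{ij}$ are increasing and satisfy $T_{ij}\ge\psi_{ij}$, and the composition of the $\psi_{ij}$ around a cycle is the identity. Therefore, deleting a cycle from a chain does not increase its value. The infimum is thus attained by a chain with $j_1,...,j_l$ distinct, and so with $l\le m$. If $j\in S$, placing $i$ in front of an optimal chain for $j$ gives $E_i\le T_{ij}(E_j)$. This is the required admissibility.

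For the lower bound, let $j\in S$ and $0\le s\le dw$, and write $r=r_{ij}$. The numbers $E_j^\pm$, $M_j$, and $M_j-s$ lie in $[-d,d]$. By iii) and the admissibility of $E^\pm$,
\begin{align*}
\psi_{ij}(M_j-s)\ge&~\frac{\psi_{ij}(E_j^-)+\psi_{ij}(E_j^+)}{2}-Lrd(w+r)-(1+Lr)s\\
\ge&~M_i-s-2Ldwr-(\varepsilon+Ld)r^2.
\end{align*}
Hence
\[T_{ij}(M_j-s)\ge M_i-s-2Ldwr+\eta r^2\ge M_i-s-\beta.\]
Apply this along an optimal chain, from its last index to its first, with $s=0,\beta,...,(l-1)\beta$. These values are allowed because $m\beta\le dw$. The result is $E_i\ge M_i-m\beta$. $\blacksquare$

\vspace{12pt}
We return to the theorem. Put $C_1=64L^4/c_0$, and fix $\xi>0$ with $2L\xi\le1$ and $8LC_1\xi^2\le1$. Let
\[w=\omega(\delta_N),\qquad\delta=\xi\delta_N,\qquad\mbox{so that}\quad N\delta^2w=\xi^2.\]
Since $\Lambda_f(K,N)$ is nondecreasing in $N$ and $R_\omega>0$, it suffices to treat large $N$. We may therefore assume that $w\le1/2$ and $\delta_N\le\min\{1,d_0,c_0/(4L)\}$. Define
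\[\eta_k=\frac{c_0}{8}2^{-k/2},\qquad\varepsilon_0=0,\qquad\varepsilon_{k+1}=\varepsilon_k+\eta_k+L2^{-k}\delta_N.\]
Then $\varepsilon_k\le c_0$ for all $k$.

Fix an interval $[a,b]$ whose interior contains $f(K)$. Partition it into at most $C/\delta$ intervals of length at most $\delta$, in such a way that the interior of each contains $f(x_j)$ for at most $N\delta$ indices $j$. To do so, start from a uniform grid, list the numbers $f(x_j)$ in nondecreasing order, and add every $\lceil N\delta\rceil$-th of them to the grid. Call these the intervals of generation $0$. The two halves of an interval of generation $k$ belong to generation $k+1$.

We define a vector $E(t)\in\mathbb{R}^N$ at each endpoint $t$ of these intervals. In generation $0$, put $E_i(t)=e_i(t)$. For an interval $I=[t^-,t^+]$, call $(E_i(t^+)-E_i(t^-))/|I|$ the $i$-th slope of $I$, and let
\[S(I)=\{j\,|\,E_j(t^-)<0<E_j(t^+)\},\qquad m_I=\#S(I).\]
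We maintain the following properties for every $I$ of generation $k$:
\begin{enumerate}[(a)]
\item all slopes of $I$ lie in $[1/(2L),2L]$, and $m_I\le N\delta$;
\item $E(t^-)$ and $E(t^+)$ are $\varepsilon_k$-admissible at every $j\in S(I)$.
\end{enumerate}
They hold in generation $0$, where the slopes lie in $[1/L,L]$.

Given $I$ of generation $k$, use Lemma 2 with $E^\pm=E(t^\pm)$, $\varepsilon=\varepsilon_k$, $\eta=\eta_k$, and $d=2L|I|\le2^{-k}\delta_N$. With $\beta$ as in that lemma, put $\theta_I=2m_I\beta/|I|$. Since $|I|\le2^{-k}\delta$,
\begin{equation}\label{THETA}
\theta_I\le C_1m_I\delta w^22^{-k/2}\le C_1\xi^2w2^{-k/2}\le\frac{w}{8L}2^{-k/2}.
\end{equation}
In particular, $m_I\beta\le dw$, so the lemma applies. We assign the resulting vector to the midpoint of $I$. The slopes of the two halves differ from those of $I$ by at most $\theta_I$. By (\ref{THETA}), the changes accumulated over all generations are less than $1/(2L)$, so the slopes stay in $[1/(2L),2L]$. The sets $S$ of the two halves are then disjoint subsets of $S(I)$. Thus (a) and (b) hold in generation $k+1$.

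Within one generation, the sets $S(I)$ are disjoint, so $\sum m_I\le N$. Summing the first inequality of (\ref{THETA}) over all intervals of all generations gives
\begin{equation}\label{SUM}
\sum_I\theta_I\le4C_1N\delta w^2=4C_1\xi^2\frac{w}{\delta}.
\end{equation}

By (a), each $E_i$ extends to a function on $[a,b]$ whose difference quotients lie in $[1/(2L),2L]$. Since $E_j(a)<0<E_j(b)$, the function $E_j$ has a unique zero $\tau_j\in]a,b[$. The vector $E(\tau_j)$ is $c_0$-admissible at $j$. Indeed, if $\tau_j$ is an endpoint in generation $0$, this vector is $0$-admissible. If $\tau_j$ is the midpoint of some $I$, then $j\in S(I)$, and the construction gives the claim. Otherwise, $\tau_j$ is interior to an interval of each generation, and we pass to the limit in (b). Since $E_j(\tau_j)=0$, part ii) of Lemma 1 now yields
\begin{equation}\label{KEY}
\kappa(E_i(\tau_j))\le\kappa(\psi_{ij}(0)+c_0r_{ij}^2)\le\langle x_j-x_i,\nu(x_i)\rangle\quad\mbox{for all }i,j.
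\end{equation}

It remains to find one change of variable that makes all the functions $\kappa\circ E_i$ convex. Define a measure $\rho$ on $[a,b]$ as follows. Place the mass $Lw$ at each endpoint of generation $0$. For every interval $I$ of every generation, add the mass $\theta_I$ at each endpoint of $I$ and $2\theta_I$ at its midpoint. By (\ref{SUM}),
\[\rho([a,b])\le Cw/\delta.\]
Let $E_i^k$ be the piecewise affine function that agrees with $E_i$ at the endpoints of generation $k$. By i), adjacent slopes of $E_i^0$ differ by at most $L\omega(2\delta)\le Lw$. Bisecting $I$ adds a tent function supported on $I$ whose slopes have absolute value at most $\theta_I$. Therefore, for all $i$ and $k$, the jump of $(E_i^k)'$ at any $t$ is at most $\rho(\{t\})$ in absolute value. Define
\[V(t)=2LB(t-a)+2L\rho([a,t]),\qquad\Phi(t)=\int_a^te^{-V(s)}\,ds.\]
Outside a finite set, we have
\[\log(\kappa\circ E_i^k)'=-BE_i^k+\log(E_i^k)',\qquad\frac{1}{2L}\le(E_i^k)'\le2L,\]
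and so $V+\log(\kappa\circ E_i^k)'$ is nondecreasing there. This means that $\kappa\circ E_i^k\circ\Phi^{-1}$ is convex. Since $|E_i^k|\le2L(b-a)$, its slopes lie in $[1/C_2,C_2e^{V(b)}]$ for a constant $C_2$. Letting $k\to\infty$, we obtain the same two properties for $\kappa\circ E_i\circ\Phi^{-1}$.

Put $u_i=\Phi(\tau_i)$, and let $1/\mu_i$ be a subgradient of $\kappa\circ E_i\circ\Phi^{-1}$ at $u_i$. This function vanishes at $u_i$, so convexity and (\ref{KEY}) give
\[\frac{u_j-u_i}{\mu_i}\le\kappa(E_i(\tau_j))\le\langle x_j-x_i,\nu(x_i)\rangle.\]
These are the inequalities (\ref{AF}). Moreover,
\[\log\frac{\max_i\mu_i}{\min_i\mu_i}\le2\log C_2+V(b)\le C\left(1+\frac w\delta\right).\]
Since $w/\delta=R_\omega(N)/\xi$ and $R_\omega(N)\ge R_\omega(1)>0$, the theorem follows. $\blacksquare$

\vspace{12pt}
For the class $C^1_*$ itself, the two theorems combine as follows.

\vspace{12pt}
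\noindent
{\bf Corollary 1}. If a $C^1_*$ function $f$ on an open convex set $U\subset\mathbb{R}^n$ satisfies the curvature condition, then $\log\Lambda_f(K,N)=o(\sqrt N)$ for every nonempty compact $K\subset U$. Conversely, let $n\ge2$, and let $(\epsilon_N)$ be any positive sequence that tends to $0$. Then there is a $C^1_*$ function $f$ on $]0,1[^n$, with property 1) of Theorem 1, such that
\[\limsup_{N\to\infty}\frac{\log\Lambda_f(K,N)}{\epsilon_N\sqrt N}=\infty\]
for every closed ball $K\subset]0,1[^n$ of positive radius.

\vspace{12pt}
\noindent
{\bf Proof}. A bounded nonnegative function on $]0,\infty[$ that tends to $0$ at $0$ lies below some modulus, as one sees by taking its least concave majorant. For the first assertion, restrict $f$ to an open convex neighborhood of $K$ whose closure is a compact subset of $U$. There $\lambda$ and $Dg$ are bounded and uniformly continuous, so $f$ is $C^{1,\omega}_*$ for some $\omega$. Theorem 2 and (\ref{RATE}) give the assertion.

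For the second, choose a modulus with $\omega(t)\ge\sqrt t$ and $\omega(N^{-1/2})\ge\epsilon_N^{1/3}$ for all $N$. For large $N$, we have $\omega(\delta_N)\le1$, and so $\delta_N\ge N^{-1/2}$. By (\ref{RATE}), $R_\omega(N)\ge\sqrt{\epsilon_NN}$. Now apply Theorem 1. $\blacksquare$

\section{Remarks}
Our theorems identify the moduli for which the local, ordinal form of Hosoya's conjecture holds for functions with nonzero gradient. If $\omega(t)/t$ is unbounded, it fails by Theorem 1. Suppose that $\omega(t)/t$ is bounded, let $f$ be as in Theorem 2, and let $K\subset U$ be a closed ball. Then $\Lambda_f(K,N)$ is bounded. Solve (\ref{AF}) for the first $N$ terms of a dense sequence in $K$, with $u_1=0$ and all multipliers in a fixed interval $[1,C]$. The associated concave functions are $C$-Lipschitz, so a subsequence converges locally uniformly. The limit $u$ is concave and has a supergradient $\mu(x)\nu(x)$, with $\mu(x)\in[1,C]$, at every $x\in K$. Hence
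\[\mu(y)\langle y-x,\nu(y)\rangle\le u(y)-u(x)\le\mu(x)\langle y-x,\nu(x)\rangle\quad\mbox{for }x,y\in K.\]
So $u$ is constant along $C^1$ curves in the level sets of $f$, and strictly increasing along segments on which $f$ has a positive derivative. It follows that $f$ is concavifiable near each interior point of $K$. This positive statement is a small extension of the classical one, and Theorem 1 shows that no modulus weaker than the Lipschitz one is enough for it.

The example of Theorem 1 also exhibits the phenomenon of Debreu (1976) near every point. On no ball is there a $C^2$ function whose gradient is a positive multiple of $g$. Such a function would satisfy the curvature condition and so be locally concavifiable. It has the same unit normal as $f$, so (\ref{BDD}) would contradict 2) of Theorem 1.

The curvature condition in Theorem 2 cannot be replaced by the semi-definite condition that characterizes quasi-concavity in Theorem 1 of Hosoya (2022). The familiar obstruction of straight, non-parallel level lines shows this; see Aumann (1975) and Reny (2013). Let $f(y,z)=z/(2-y)$ on $]0,1[^2$. This function is real-analytic and quasi-concave, and its gradient never vanishes. Choose $t_1<\cdots<t_P$ in $[1/4,1/2]$, and sample the $2P$ points $(y,t_m(2-y))$ with $y\in\{1/4,3/4\}$. Use the normal $(t_m,1)$ on the $m$-th level. The Afriat inequalities force the two points of this level to have a common value $u_m$. For any multipliers $\mu_m,\mu_{m+1}$ on two consecutive levels, they also give
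\[\frac74\mu_{m+1}(t_{m+1}-t_m)\le u_{m+1}-u_m\le\frac54\mu_m(t_{m+1}-t_m).\]
Thus $\mu_{m+1}\le(5/7)\mu_m$, and on a fixed compact set containing these samples, $\log\Lambda_f$ grows at least linearly in $N$. In the class $C^1_*$, therefore, the strict test no longer gives a concave utility function, but it still reduces the growth of $\log\Lambda_f$ to $o(\sqrt N)$.

The proof of Theorem 2 changes the level sets of $f$, and this cannot be avoided. Suppose that we add to (\ref{AF}) the requirement that $u_i=u_j$ whenever $f(x_i)=f(x_j)$. In the proof of Theorem 1, the left-hand side of (\ref{ROW}) then vanishes, so only the two endpoints of $I$ are needed on each level. The sample has $O(1/h)$ points and still satisfies (\ref{DROP}). For $\omega(t)=t^\alpha$ with $0<\alpha<1$, the logarithm of the ratio of multipliers is then at least $cN^{1-\alpha}$, which is of larger order than $N^{(1-\alpha)/(2+\alpha)}$. In general, a concave function that achieves the bound of Theorem 2 must rank some sample points differently from $f$.

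We leave open the corresponding problem in infinite dimensions, where the results of Hosoya (2022) also hold. There the curvature condition does not give a uniform bound on the unit sphere of the tangent space, and our proof of (\ref{CURV}) does not apply. We do not know the optimal growth of $\Lambda_f$ in that setting.

\section*{Reference}

\begin{description}

\item{[1]} Afriat, S. N. (1967) ``The Construction of Utility Functions from Expenditure Data.'' International Economic Review 8, pp.67-77.

\item{[2]} Apartsin, Y. and Kannai, Y. (2006) ``Demand Properties of Concavifiable Preferences.'' Journal of Mathematical Economics 43, pp.36-55.

\item{[3]} Aumann, R. J. (1975) ``Values of Markets with a Continuum of Traders.'' Econometrica 43, pp.611-646.

\item{[4]} Connell, C. and Rasmusen, E. B. (2017) ``Concavifying the Quasiconcave.'' Journal of Convex Analysis 24, pp.1239-1262.

\item{[5]} Debreu, G. (1976) ``Smooth Preferences, A Corrigendum.'' Econometrica 44, pp.831-832.

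\item{[6]} de Finetti, B. (1949) ``Sulle stratificazioni convesse.'' Annali di Matematica Pura ed Applicata 30, pp.173-183.

\item{[7]} Fenchel, W. (1953) Convex Cones, Sets, and Functions. Lecture notes, Princeton University.

\item{[8]} Hosoya, Y. (2022) ``Differential Characterization of Quasi-Concave Functions without Twice Differentiability.'' arXiv preprint, September 2022.

\item{[9]} Hosoya, Y. (2026) ``An Equivalence Result on the Order of Differentiability in Frobenius' Theorem.'' arXiv:2512.24218.

\item{[10]} Kannai, Y. (1977) ``Concavifiability and Constructions of Concave Utility Functions.'' Journal of Mathematical Economics 4, pp.1-56.

\item{[11]} Kannai, Y. (2005) ``Remarks Concerning Concave Utility Functions on Finite Sets.'' Economic Theory 26, pp.333-344.

\item{[12]} Mas-Colell, A. (1985) The Theory of General Economic Equilibrium: A Differentiable Approach. Cambridge University Press, Cambridge.

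\item{[13]} Reny, P. J. (2013) ``A Simple Proof of the Nonconcavifiability of Functions with Linear Not-All-Parallel Contour Sets.'' Journal of Mathematical Economics 49, pp.506-508.

\item{[14]} Richter, M. K. and Wong, K.-C. (2004) ``Concave Utility on Finite Sets.'' Journal of Economic Theory 115, pp.341-357.

\item{[15]} Rockafellar, R. T. (1966) ``Characterization of the Subdifferentials of Convex Functions.'' Pacific Journal of Mathematics 17, pp.497-510.

\end{description}

\end{document}
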